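# MAJORITY GATES AND THE HEAD COMPLEXITY OF FINITE-PRECISION ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Threshold degree determines how many attention heads one layer needs for a symmetric Boolean function, but not for a general one. We identify a measure that governs the general case at finite precision. A layer has precision $p$ if its answer survives an error of relative size $2^{-p}$ in the attention output; its parameters may be arbitrary reals. We prove that every head on $n$ bits is within relative error $2^{-p}$ of a linear combination of $n^{O(1)}p^{O(\log\log p)}$ majority gates, each of fan-in polynomial in $n$ and $p$. Conversely, each such gate is a sum of polynomially many heads. At polynomial precision, heads and majority gates are therefore interchangeable up to a factor $n^{O(\log\log n)}$, for every Boolean function and every class of readouts. When size and precision are quasipolynomial, one attention layer computes exactly THR∘MAJ with a linear readout, and exactly THR∘THR∘MAJ with a one-hidden-layer ReLU readout. At precision $O(\log n)$, a linear readout gives exactly polynomial-size MAJ∘AND. None of these equivalences is claimed at unbounded precision.

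## 1 INTRODUCTION

Anonymous (2026) proved that $H$ attention heads and a polynomial readout of degree $D$ compute a symmetric function exactly when $DH$ is at least its threshold degree. The same paper showed by counting that this rule fails badly for general functions. That leaves the question of what head count measures once the symmetry is gone.

The constructions in that paper suggest an answer. They combine a few heads into an arbitrary function of a count of input bits, so attention can imitate a layer of majority gates. A general head looks stronger, since it divides by a linear form with arbitrary real coefficients. These coefficients cannot simply be rounded to small integers. Heads compute by cancelling one another to exponential accuracy, and with a linear readout even parity needs about $n$ bits of the attention output (Remark 7.1).

We show that the extra strength is slight. To exponential accuracy, an attention layer is a layer of majority gates, and the overhead is only $n^{O(\log\log n)}$.

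### 1.1 Our Contributions

**Heads are sums of majority gates.** A layer of $H$ heads is approximated to relative error $2^{-p}$ by a linear combination of $H\,n^{O(1)}p^{O(\log\log p)}$ majority gates of weight $(np)^{O(1)}$ (Theorem 1). The embedding, the dimension and the real parameters are unrestricted. A converse holds with polynomial overhead (Theorem 2).

**A characterization for all Boolean functions.** Neither simulation changes the readout. At polynomial precision, head complexity and majority-gate complexity thus bound each other up to a factor $n^{O(\log\log n)}$, whatever the readout may do (Corollary 6.1). With quasipolynomial size and precision, this gives exact identities with classical circuit classes (Theorem 3):

| Readout | Circuit class |
|---|---|
| linear, or polynomial of polylogarithmic degree | THR∘MAJ |
| ReLU network with one hidden layer | THR∘THR∘MAJ |

**The two ends of the precision scale.** With a linear readout and precision $O(\log n)$, the class is polynomial-size MAJ∘AND, however many heads are allowed (Theorem 4). At unbounded precision we have no characterization. We do show there that $DH\ge n$ is not sufficient for inner product modulo two on $2n$ bits, a question left open by Anonymous (2026) (Proposition 7.2).

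### 1.2 Our Techniques

We first split the cube according to the heaviest token present and a coarse estimate of the softmax denominator. On each piece, the reciprocal of the denominator is close to a polynomial of degree $p$ in one linear form. The coefficients of that form still have about $p$ bits, so writing the polynomial directly as a sum of gates would cost $2^{\Omega(p)}$.

The main step removes the long coefficients exactly. Cutting them into about $\sqrt p$ digits places the coefficient vector on a polynomial curve of low degree. Interpolation along the curve then replaces this vector by polynomially many vectors with entries of about $\sqrt p\log p$ bits. After $O(\log\log p)$ rounds, only $O(\log p)$ bits remain.

The interpolation step is that of Toom–Cook multiplication (Toom, 1963), and the square-root recursion is familiar from Schönhage & Strassen (1971). Here the whole recursion acts on the parameters and is linear in the outputs, so it adds no depth to the circuit.

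## 2 MODEL AND PRELIMINARIES

Throughout, $n\ge2$ and $p\ge4$ are integers, $f:\{0,1\}^n\to\{-1,1\}$ is non-constant, and logarithms are binary. Norms are Euclidean unless marked otherwise. Implicit constants are absolute.

**Attention layer.** We use the model of Anonymous (2026). Head $h$ gives symbol $b$ at position $i$ an attention weight $r_h(b,i)>0$ and a value $v_h(b,i)\in\mathbb R^d$. The layer outputs

$$z(x)=\sum_{h=1}^H \mathrm{Att}_h(x),\qquad \mathrm{Att}_h(x)=\frac{\sum_i r_h(x_i,i)\,v_h(x_i,i)}{\sum_i r_h(x_i,i)} .$$

A *joint* embedding leaves these tables unrestricted, and is the default. In an *additive* embedding, each of $\log r_h$ and $v_h$ is a symbol term plus a position term. The *scale* of the layer is $V=\sum_h\max_{b,i}\|v_h(b,i)\|$, so $\|z(x)\|\le V$.

**Precision.** A *readout* is any function $g:\mathbb R^d\to\mathbb R$. The layer *computes* $f$ if $f(x)\,g(z(x))>0$ for all $x$. It does so *with precision $p$* if

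$$f(x)\,g(z(x)+e)>0\qquad\text{for all } x \text{ and all } \|e\|\le 2^{-p}V. \tag{1}$$

This condition limits how many bits of the attention output the readout relies on. It does not restrict how the parameters are written.

**Majority layers.** A *majority gate of weight $W$* is a function $\mathbf 1[\langle a,x\rangle\ge\theta]$ with $a\in\mathbb Z^n$ and $\|a\|_1\le W$. It is an ordinary majority of $O(W)$ literals and constants, with repetitions allowed. A *majority layer* with $S\ge1$ gates $G_1,\dots,G_S$ is a map

$$\tilde z(x)=c_0+\sum_{j=1}^S c_jG_j(x),\qquad c_j\in\mathbb R^d .$$

Its scale is $U=\sum_{j\ge0}\|c_j\|$. Its precision is defined by (1), with $\tilde z$ and $U$ in place of $z$ and $V$.

**Circuits.** THR denotes a threshold gate with arbitrary weights, and MAJ an unweighted majority. Layers are listed from the output down. The size of a circuit is its number of wires, taken to be at least $n$. We use the fact that every threshold function of $s$ bits has a representation with integer weights of magnitude $2^{O(s\log s)}$ (Muroga, 1971).

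The next lemma is a standard way to merge several counts into one.

**Lemma 2.1 (Packing).** *Let $\ell_1,\dots,\ell_k$ be affine functions with integer coefficients that map the cube into $\{0,\dots,R-1\}$. Let $\phi:\{0,1\}^n\to[-\Phi,\Phi]$ depend only on $(\ell_1,\dots,\ell_k)$. Then $\phi$ is a linear combination of the constant $1$ and fewer than $R^k$ majority gates of weight $R^k$, with coefficients of magnitude at most $2\Phi$.*

*Proof.* The function $\ell=\sum_iR^{i-1}\ell_i$ determines every $\ell_i$ and takes values in $\{0,\dots,R^k-1\}$. The $\ell_1$-norm of its linear part equals $\max\ell-\min\ell$, which is less than $R^k$. Write $\phi=F(\ell)$, with $F=0$ at unattained values. Then

$$\phi=F(0)+\sum_{t=1}^{R^k-1}\big(F(t)-F(t-1)\big)\,\mathbf 1[\ell\ge t].\qquad\square$$

## 3 REDUCING THE WEIGHTS OF A LINEAR FORM

The following lemma expresses the value of a polynomial at a large integer point through its values at a few small ones. The number of points does not depend on the number of variables.

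**Lemma 3.1 (Weight reduction).** *Let $K\ge36$ be an integer, let $J=\lceil\log\log K\rceil$, and let $w\in\{0,\dots,2^K\}^m$. There are $N\le K^{2J}$ vectors $a_1,\dots,a_N\in\{0,\dots,K^{72}\}^m$ and rationals $\lambda_1,\dots,\lambda_N$ with $\sum_t|\lambda_t|\le2^{K^5}$ such that*

$$P(w)=\sum_{t=1}^N\lambda_tP(a_t)$$

*for every polynomial $P$ in $m$ variables of total degree at most $K$.*

*Proof.* Say that a vector has *length* $u$ if its entries are non-negative integers smaller than $K^u$. The given vector has length $K$.

*One round.* Let $a$ have length $u$, where $1\le u\le K$. Put $\mu=\lceil\sqrt u\rceil$ and $\beta=K^\mu$. Since $\beta^\mu\ge K^u$, we can expand each entry in base $\beta$ and write

$$a=\sum_{j<\mu}\beta^ja^{(j)},\qquad a^{(j)}\in\{0,\dots,\beta-1\}^m .$$

Define the curve $a(s)=\sum_{j<\mu}s^ja^{(j)}$, so that $a(\beta)=a$. The univariate polynomial $P(a(s))$ has degree at most $K(\mu-1)<K^2$. Lagrange interpolation at the nodes $0,\dots,K^2-1$ gives

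$$P(a)=\sum_{s=0}^{K^2-1}\eta_s\,P(a(s)),\qquad \eta_s=\prod_{s'\ne s}\frac{\beta-s'}{s-s'} . \tag{2}$$

The coefficients $\eta_s$ do not depend on $P$, and

$$\sum_s|\eta_s|\le K^2(K^K+K^2)^{K^2}\le2^{K^4}.$$

At each node $s$, the entries of $a(s)$ are non-negative integers bounded by $(\beta-1)\sum_{j<\mu}K^{2j}<K^{3\mu}$. Hence $a(s)$ has length $u'=3\mu\le6\sqrt u$. Since $K\ge36$, we have $u'\le K$, so the round can be repeated.

*Iteration.* Start from $w$ and apply (2) to every term, $J$ times in succession. The bound on $u'$ says that $u'/36\le(u/36)^{1/2}$. The final length is therefore at most $36K^{2^{-J}}\le72$. There are at most $K^{2J}$ terms, and their coefficients have total magnitude at most $2^{JK^4}\le2^{K^5}$. $\square$

## 4 FROM HEADS TO MAJORITY GATES

**Theorem 1 (Heads to gates).** *Let $z$ be a layer of $H$ heads of scale $V$, with a joint embedding and arbitrary real parameters. For every $p$ there is a majority layer $\tilde z$ such that*

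$$\|z(x)-\tilde z(x)\|\le2^{-p}V\qquad\text{for all }x\in\{0,1\}^n .$$

*It has at most $H\,n^{O(1)}p^{O(\log\log p)}$ gates, each of weight $(np)^{O(1)}$, and scale at most $2^{(p+\log n)^{O(1)}}V$.*

*Proof.* Errors, gate counts and scales add over the heads. It is therefore enough to treat one head, with values of norm at most $V$.

Each pair (symbol, position) corresponds to one of the $2n$ literals $x_i$ and $1-x_i$. List the literals as $y_1,\dots,y_{2n}$ in order of non-increasing attention weight $r_1\ge\dots\ge r_{2n}$, and let $v_l$ be the value of $y_l$. Exactly $n$ literals are true on each input, and

$$\mathrm{Att}(x)=\frac{\sum_lr_ly_lv_l}{\sum_lr_ly_l}.$$

Let $E_j$ be the set of inputs whose first true literal is $y_j$. These sets partition the cube. Put $q=p+3+\lceil\log n\rceil$ and $K=\max\{36,q\}$, and fix $j$.

*Step 1: round relative to the heaviest token.* Define $w\in\{0,\dots,2^q\}^{2n}$ by $w_l=\lfloor2^qr_l/r_j\rfloor$ for $l\ge j$ and $w_l=0$ for $l<j$. On $E_j$, the vectors $(2^qr_ly_l/r_j)_l$ and $(w_ly_l)_l$ are within $n$ of each other in $\ell_1$, and each has sum at least $2^q$. After each is normalized to sum $1$, their $\ell_1$-distance is at most $2n/2^q\le2^{-p-2}$. Hence, on $E_j$,

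$$A_j(x)=\frac{\sum_lw_ly_lv_l}{\langle w,y\rangle}\quad\text{satisfies}\quad\|A_j(x)-\mathrm{Att}(x)\|\le2^{-p-2}V,\qquad \|A_j(x)\|\le V. \tag{3}$$

*Step 2: remove the division.* Define the coarse denominator

$$\kappa(x)=\sum_l\lfloor nw_l/2^q\rfloor\,y_l\in\{0,\dots,n^2\}.$$

On $E_j$ the term $l=j$ contributes $n$, so $\kappa\ge n$ and

$$\kappa\le n\langle w,y\rangle/2^q\le\kappa+n\le2\kappa .$$

For $\kappa\ge n$, set

$$\alpha_\kappa=\frac{n}{2^{q+1}\kappa},\qquad P_\kappa(s)=\alpha_\kappa\sum_{i=0}^{p}(1-\alpha_\kappa s)^i .$$

Then $sP_\kappa(s)=1-(1-\alpha_\kappa s)^{p+1}$. On $E_j$ we have $\alpha_\kappa\langle w,y\rangle\in[\tfrac12,1]$, so

$$B_j(x)=\sum_lw_ly_lv_l\;P_{\kappa(x)}\big(\langle w,y\rangle\big)$$

equals $A_j(x)$ times a number in $[1-2^{-p-1},1]$. Together with (3), this gives

$$\|B_j(x)-\mathrm{Att}(x)\|\le2^{-p}V\qquad\text{on }E_j. \tag{4}$$

*Step 3: reduce the weights.* Apply Lemma 3.1 to $w$, obtaining $a_t$ and $\lambda_t$. For each fixed $x\in E_j$, the map $a\mapsto P_{\kappa(x)}(\langle a,y\rangle)$ is a polynomial of degree at most $p\le K$. The lemma supplies one identity valid for all such polynomials, so on $E_j$

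$$B_j(x)=\sum_{l}\sum_{t}\lambda_tw_lv_l\;\phi_{l,t}(x), \tag{5}$$

where

$$\phi_{l,t}(x)=\begin{cases}y_l\,P_{\kappa(x)}(\langle a_t,y\rangle)&x\in E_j,\\[2pt]0&x\notin E_j.\end{cases}$$

*Step 4: pack.* The function $\phi_{l,t}$ depends only on the five integer affine functions

$$\sum_{i<j}y_i,\qquad y_j,\qquad y_l,\qquad \kappa,\qquad \langle a_t,y\rangle .$$

The first two determine whether $x\in E_j$. All five take values in $\{0,\dots,R-1\}$, where $R=n^2+nK^{72}+1$. Since $0<\alpha_\kappa\le1$, we also have $|\phi_{l,t}|\le(p+1)R^p$. Lemma 2.1 writes $\phi_{l,t}$ exactly, using fewer than $R^5$ gates of weight $R^5=(np)^{O(1)}$.

Let $\tilde z$ be the sum over $j$ of the right-hand sides of (5). It equals $B_j$ on $E_j$, so (4) gives the error bound.

The number of gates is at most $4n^2K^{2\lceil\log\log K\rceil}R^5$. If $p\ge\log n$, then $K=O(p)$. Otherwise $K=O(\log n)$ and $K^{O(\log\log K)}=n^{O(1)}$. In both cases the count is $n^{O(1)}p^{O(\log\log p)}$. Finally, the scale is at most

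$$4n^2\cdot2^{K^5}\cdot2^q\cdot2R^5(p+1)R^p\cdot V=2^{(p+\log n)^{O(1)}}V.\qquad\square$$

*Remark 4.1.* The gates depend only on the attention weights, and not on the values or on $d$. The overhead per head is polynomial in $n$ when $p\le n^{O(1/\log\log n)}$, and it is $n^{O(\log\log n)}$ for every polynomial $p$.

## 5 FROM MAJORITY GATES TO HEADS

The converse adapts the partial-fraction construction of Anonymous (2026) and its weighted form in Viswanathan et al. (2026). We give the proof because the scale must be controlled.

**Theorem 2 (Gates to heads).** *A majority layer of scale $U$ with $S$ gates of weight $W\ge1$ is computed exactly by an additive attention layer with at most $4nWS$ heads and scale at most $2^{(nW)^{O(1)}}U$. The attention weights are integers bounded by $(nW)^{O(1)}$, and the values depend on the symbol alone.*

*Proof.* Consider one gate $G=\mathbf 1[\langle a,x\rangle\ge\theta]$. Put

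$$a_i'=a_i+2W+1,\qquad M=\sum_ia_i'\le4nW,\qquad t=\langle a',x\rangle\in\{0,\dots,M\}.$$

Every $a_i'$ is positive. The residue of $t$ modulo $2W+1$ determines $\langle a,x\rangle\in[-W,W]$. Hence $G=F(t)$ for some $F:\{0,\dots,M\}\to\{0,1\}$.

For $h\in[M]$ and scalars $A,B$, take the additive head

$$r_h(b,i)=a_i'(1+h)^b,\qquad v_h(b,i)=A+\frac{B}{M(1+h)^b}.$$

Its denominator is $M+ht$ and its numerator is $A(M+ht)+B$. It therefore suffices to solve

$$A+\sum_{h=1}^M\frac{B_h}{M+ht}=F(t),\qquad t=0,\dots,M, \tag{6}$$

and to assign the constant $A$ to one of the heads.

The square system (6) is nonsingular. Indeed, if its left side vanishes at $M+1$ points, then its numerator, of degree at most $M$, is zero. The poles $-M/h$ are distinct, so all coefficients vanish.

Multiplying row $t$ by $\prod_h(M+ht)$ makes all entries integers of magnitude at most $(2M^2)^M$. Cramer's rule then bounds $|A|$ and every $|B_h|$ by $2^{M^{O(1)}}$.

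Do this for each gate $G_j$, multiply the resulting values by $c_j$, and add $c_0$ to the values of one head. $\square$

**Corollary 5.1 (Normal form).** *Every layer of $H$ heads and scale $V$ is approximated to within $2^{-p}V$ by an additive layer of $H\,n^{O(1)}p^{O(\log\log p)}$ heads whose attention weights are integers of $O(\log(np))$ bits.*

*Proof.* Apply Theorem 1 and then Theorem 2. $\square$

## 6 THRESHOLD CIRCUITS GOVERN THE GENERAL CASE AT FINITE PRECISION

Fix any class $\mathcal G$ of readouts. Let $H_{\mathcal G}(f,p)$ be the least number of heads that compute $f$ with precision $p$ and a readout in $\mathcal G$. Let $S_{\mathcal G}(f,p)$ be the least number of gates of weight $p$ in a majority layer that does the same. An empty minimum is infinite.

**Corollary 6.1 (Characterization).** *There is an absolute constant $C$ such that, for every $f$, every $\mathcal G$ and every $p\ge n$,*

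$$S_{\mathcal G}(f,p^C)\le p^{C\log\log p}\,H_{\mathcal G}(f,p),\qquad H_{\mathcal G}(f,p^C)\le4p^2\,S_{\mathcal G}(f,p).$$

*Proof.* For the first bound, apply Theorem 1 with $p+1$ and keep the readout. By (1), the majority layer tolerates a further error of $2^{-p-1}V$. Its scale is $U\le2^{p^{O(1)}}V$, so this tolerance is at least $2^{-p^C}U$ for a suitable $C$.

For the second bound, apply Theorem 2. The output is unchanged, and the scale grows by a factor of at most $2^{p^{O(1)}}$. $\square$

A *ReLU readout of width $m$* has the form $u_0+\sum_{k=1}^mu_k\max\{0,L_k(z)\}$ with each $L_k$ affine.

**Theorem 3 (Circuit classes).** *Let $s\ge\max\{n,4\}$.*

*(i) If $f$ has a THR∘MAJ circuit of size $s$, then $s^{O(1)}$ heads compute $f$ with a linear readout and precision $s^{O(1)}$. If $s$ heads compute $f$ with a degree-$D$ readout and precision $s$, then $f$ has a THR∘MAJ circuit of size $s^{O(D\log\log s)}$.*

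*(ii) If $f$ has a THR∘THR∘MAJ circuit of size $s$, then $s^{O(1)}$ heads compute $f$ with a ReLU readout of width $O(s)$ and precision $s^{O(1)}$. If $s$ heads compute $f$ with a ReLU readout of width $s$ and precision $s$, then $f$ has a THR∘THR∘MAJ circuit of size $s^{O(\log\log s)}$.*

*In each case the two models compute the same families of functions when heads, precision, width and circuit size are bounded by $2^{(\log n)^{O(1)}}$, and $D$ by $(\log n)^{O(1)}$.*

*Proof. From circuits to attention.* Let $\tilde z=(G_1,\dots,G_S)$ list the bottom gates. This is a majority layer of scale $S\le s$. Give all higher gates integer weights of magnitude $2^{O(s\log s)}$, and shift the top threshold by $\frac12$ so that the top gate has margin at least $\frac12$.

In (i), the affine form of the top gate is the readout. In (ii), replace each middle gate using the identity

$$\mathbf 1[L\ge1]=\max\{0,L\}-\max\{0,L-1\}\qquad(L\in\mathbb Z).$$

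In both cases the readout is $2^{s^{O(1)}}$-Lipschitz, so the majority layer has precision $s^{O(1)}$. Now apply Corollary 6.1.

*From attention to circuits.* Theorem 1 and (1) give $f=\operatorname{sign}g(\tilde z)$, where $\tilde z$ has $S=s^{O(\log\log s)}$ gates of weight $W=s^{O(1)}$.

In (i), $g(\tilde z)$ is a linear combination of at most $(S+1)^D$ products of at most $D$ gates. The linear form of each gate can be shifted to take values in $\{0,\dots,W\}$. By Lemma 2.1, each product is then a combination of a constant and at most $(W+1)^D$ gates of weight $(W+1)^D$. One threshold gate on top completes the circuit.

In (ii), write $L_k(\tilde z)=\gamma_{k0}+\sum_j\gamma_{kj}G_j$. Then

$$\max\{0,L_k\}=\gamma_{k0}\,\mathbf 1[L_k\ge0]+\sum_j\gamma_{kj}\,G_j\,\mathbf 1[L_k\ge0].$$

For large $\Gamma$, the product $G_j\,\mathbf 1[L_k\ge0]$ equals $\mathbf 1[L_k-\Gamma(1-G_j)\ge0]$, which is one threshold gate over $G_1,\dots,G_S$. So $g(\tilde z)$ is a constant plus a linear combination of at most $s(S+1)$ such gates. $\square$

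Under these precision bounds, results transfer in both directions. The exponential THR∘MAJ lower bounds of Forster et al. (2001) and Razborov & Sherstov (2010) apply to attention with low-degree readouts, with the loss stated in (i). Every polynomial-size depth-two majority circuit becomes an attention layer of polynomial size with a linear readout.

For polynomial readouts, the precision hypothesis can be replaced by a bound on the attention weights alone.

**Proposition 6.2.** *Suppose that $H$ heads with integer attention weights in $[1,2^q]$, $q\ge1$, compute $f$ with a degree-$D$ readout. The values and the readout coefficients may be arbitrary reals. Then a layer with the same attention weights computes $f$ with a degree-$D$ readout and precision $(q(nH)^D)^{O(1)}$.*

*Proof.* Replace the $2nH$ values by distinct standard basis vectors. The new layer has scale $H$, and its output $\psi(x)\in[0,1]^{2nH}$ lists all attention probabilities. The old output is a linear function of $\psi$. So the system

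$$f(x)\,g(\psi(x))\ge1\qquad(x\in\{0,1\}^n)$$

is feasible in the $R\le(2nH+1)^D$ coefficients of a degree-$D$ polynomial $g$.

Multiply each inequality by the $D$-th power of the product of the $H$ denominators. All data become integers of magnitude at most $\Gamma=(n2^q)^{HD}$. By Cramer's rule, a basic solution has coefficients of magnitude at most $R!\,\Gamma^R$.

For this $g$ and $\|e\|\le1$, we have $|g(\psi+e)-g(\psi)|\le R\cdot R!\,\Gamma^R\cdot D2^D\|e\|$. This is less than $1$ at the stated precision. $\square$

## 7 LOGARITHMIC AND UNBOUNDED PRECISION

### 7.1 Logarithmic precision

Call $f$ a *vote of $s$ conjunctions* if $f(x)\sum_{j=1}^s\varepsilon_jC_j(x)\ge1$ for all $x$, where $\varepsilon_j=\pm1$ and each $C_j$ is a product of literals. Polynomial-size MAJ∘AND is the class of votes of polynomially many conjunctions.

**Theorem 4.** *If a layer with any number of heads computes $f$ with a linear readout and precision $p$, then $f$ is a vote of $O(n^34^p)$ conjunctions. A vote of $s$ conjunctions is computed by $s$ heads with a linear readout and precision $\lceil\log s\rceil+4$. Hence linear readouts at precision $O(\log n)$ give exactly polynomial-size MAJ∘AND.*

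*Proof.* We use the classical description of softmax as a race (see Yellott, 1977). Give literal $y_l$ an independent exponential clock of rate $r_l$. Among the true literals, $y_l$ rings first with probability $r_ly_l/\sum_kr_ky_k$. For a fixed order of the clocks, the event that $y_l$ is the first true literal is a conjunction. Averaging over the orders and summing over the heads gives

$$z(x)=\sum_Cc_C\,C(x),\qquad\sum_C\|c_C\|\le2nV .$$

Let $g(z)=\langle u,z\rangle+u_0$. Condition (1) gives $f\,g(z)\ge2^{-p}\|u\|V$. Since $f$ is non-constant, $|u_0|\le\|u\|V$. Normalizing the coefficients of $g(z(x))$ therefore gives a distribution on signed conjunctions with

$$\mathbb E\big[f(x)\,\varepsilon\,C(x)\big]\ge\gamma:=\frac{2^{-p}}{2n+1}\qquad\text{for every }x. \tag{7}$$

By Hoeffding's inequality and a union bound, some sample of $O(n/\gamma^2)$ signed conjunctions votes correctly on all inputs.

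For the converse, use one head per conjunction $C_j$. Give each literal that falsifies $C_j$ weight $4ns$ and value $0$. Give every other literal weight $1$ and value $\varepsilon_j$. The head is then within $1/(4s)$ of $\varepsilon_jC_j$. The sum of the heads has margin at least $3/4$ and scale at most $s$. $\square$

*Remark 7.1.* Every conjunction has correlation at most $2^{-n}$ in magnitude with parity. Averaging (7) over $x$ shows that parity with a linear readout requires $p\ge n-\log(2n+1)$, whatever the head count. A majority layer computes parity with precision $O(\log n)$. So some exponential growth of the scale in Theorem 2 is unavoidable.

### 7.2 Unbounded precision

With no precision hypothesis, we can prove only a much weaker bound. It is enough to settle the test case proposed by Anonymous (2026).

**Proposition 7.2.** *If $H$ heads with a degree-$D$ readout compute $(-1)^{\langle x,x'\rangle}$ on $\{0,1\}^n\times\{0,1\}^n$, at any precision, then*

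$$D\log(n+1)+H\log(D+1)\ge n/2 .$$

*In particular, $D=H=\lceil\sqrt n\rceil$ does not suffice for large $n$, although $DH\ge n$.*

*Proof.* Each head has an affine numerator and a positive denominator $d_h=u_h(x)+u_h'(x')$. Multiply $g(z)$ by $\prod_hd_h^D$, which preserves its sign. The result is a sum of terms, each a polynomial of degree at most $D$ times $\prod_hd_h^{e_h}$ with $0\le e_h\le D$.

For fixed $x'$, such a term lies in the span of the functions $x^I\prod_hu_h(x)^{k_h}$ with $|I|\le D$ and $0\le k_h\le D$. The resulting matrix therefore has rank at most $(n+1)^D(D+1)^H$. Every real matrix with the signs of $(-1)^{\langle x,x'\rangle}$ has rank at least $2^{n/2}$ (Forster, 2002). $\square$

Two problems remain open. We do not know whether the factor $p^{O(\log\log p)}$ in Theorem 1 can be made polynomial, which would make Theorem 3 exact at polynomial size for constant $D$. We also have no explicit function that needs superpolynomially many heads at unbounded precision; Rajaraman et al. (2026) ask for one that needs exponentially many.

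## 8 RELATED WORK

**Head complexity.** The closest work is Anonymous (2026), which treats symmetric functions and symmetric juntas. Exact results for parity and symmetric functions also appear in Hsu & Xu (2026), Rajaraman et al. (2026) and Viswanathan et al. (2026). The last of these computes any function of a positive weighted sum, which is the idea behind Theorem 2. It also gives an explicit function of threshold degree two that needs at least three heads with a linear readout. These results allow unbounded precision, whereas our characterization assumes finite precision and covers all Boolean functions.

**Transformers and circuits.** Merrill & Sabharwal (2023) place log-precision transformers in uniform $\mathsf{TC}^0$. Chiang (2025) extends this to polynomial precision and to exponentially small error. Those simulations handle any constant number of layers and use several circuit layers for each. Theorem 1 concerns one attention layer and replaces it by one layer of gates, which is what allows a matching converse.

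**Weights in depth-two circuits.** Goldmann et al. (1992) showed that large bottom weights can be removed when the top gate has small weights. Maass et al. (1991) gave a depth-preserving simulation of sigmoidal circuits with polynomial weights and inverse-polynomial separation. When the top weights are large, bottom weights of threshold gates cannot be removed without exponential cost (Chattopadhyay & Mande, 2017). Theorem 1 shows that for attention heads at polynomial precision the cost is at most $n^{O(\log\log n)}$.

Hansen & Podolskii (2015) characterize THR∘MAJ by polynomials of polynomial length and degree over $\{1,2\}^n$. Their monomials are already functions of small integer linear forms. Lemma 3.1 supplies the step from arbitrary coefficients to such forms.
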